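\documentclass[11pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Comp}{\mathbb C}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\cP}{\mathcal P}
\newcommand{\tP}{\widetilde{\mathcal P}}
\newcommand{\tE}{\widetilde E}
\newcommand{\tA}{\widetilde A}

\title[Time-varying pencils]{Approximate Diagonalization and Index Detection for Time-Varying Matrix Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

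\begin{document}

\begin{abstract}
Every system $E_jx_{j+1}=A_jx_j$ with complex $n\times n$ coefficients of norm at most one lies within distance $\tau\in(0,1]$ of a system that decouples into scalar equations, by transformations of condition number at most $28n(1+1/\tau)$ at all times. For $n\geq2$ and $\tau$ small in terms of $n$, this is optimal up to an absolute constant. The result is a time-varying form of Davies' conjecture, and it gives a quantitative complex version of Millionshchikov's density theorem. For a single matrix the method lowers the known bound $O(n^{3/2}/\tau)$ to $42\sqrt{n\log(en)}/\tau$. For systems uniformly equivalent to a Weierstrass form with fixed nilpotent part, the growth rates after perturbation are shown to reveal all Kronecker blocks at infinity, even with data errors of size $\tau$.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
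\section{Introduction}

Blazhko and Wojtylak \cite{BW} proposed to detect the index of a pencil $\lambda E-A$ by perturbing it on purpose. Their method rests on two facts. First, a generic perturbation of size $\tau$ turns a Kronecker block of size $\ell$ at infinity into $\ell$ eigenvalues of order $\tau^{-1/\ell}$, see \cite{Lidskii,DDM}. Second, a perturbation of size $\tau$ can bring the eigenvector condition number down to order $1/\tau$. The second fact settles a conjecture of Davies \cite{Davies} and is due to Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}: within distance $\tau$ of any $M\in\Comp^{n,n}$ with $\norm M\leq1$ there is a matrix whose eigenvector condition number is at most
\begin{equation}\label{eq:BKMS}
4n^{3/2}(1+1/\tau).
\end{equation}
We refer to \cite{DDS} for constant pencils and to \cite{Colbrook} for a deterministic construction.

In \cite{BW} the technique of \cite{BKMS} is applied to the Cayley transform, that is, to one step of the implicit midpoint rule. Once the coefficients or the step size change in time, the rule produces a \emph{time-varying pencil} $\cP=(E_j,A_j)_j$, which stands for the system
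\begin{equation}\label{eq:system}
E_jx_{j+1}=A_jx_j,\qquad E_j,A_j\in\Comp^{n,n}.
\end{equation}
Changes of variables and of equations replace $(E_j,A_j)$ by $(W_jE_jV_{j+1},W_jA_jV_j)$. They do not preserve the eigenvalues of $\lambda E_j-A_j$, and diagonalizing these pencils one at a time does not decouple \eqref{eq:system}. This raises the first question.\\

(Q1) \emph{Can a small perturbation decouple \eqref{eq:system}, with a condition number that is bounded uniformly in time and over all systems?}\\

For each individual differential equation $x'=M(t)x$ there is a classical qualitative answer. Millionshchikov \cite{Mill} proved that integrally separated systems are dense, and by Bylov \cite{Bylov} such systems can be diagonalized by a bounded transformation with bounded inverse. See \cite{Cong} for ergodic cocycles, and \cite{DVV,LM} for the role of integral separation in computing Lyapunov exponents. The quantitative results that we know of, such as \cite{AFGQ,BDQ}, bound the gaps between Lyapunov exponents under random noise. These are time averages, and they give no bound on the transformations that holds at every time. We answer (Q1) with an explicit bound, which leads to the next question.\\

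(Q2) \emph{What is the best bound, and is it worse than for a single matrix?}\\

We show that for small $\tau$ the worst case has the exact order $n/\tau$, while a single matrix never needs more than order $\sqrt{n\log n}/\tau$. Both orders are smaller than \eqref{eq:BKMS}. Finally, we return to the goal of \cite{BW}.\\

(Q3) \emph{Does the perturbed time-varying pencil reveal the index?}\\

For pencils that have a Weierstrass form with fixed nilpotent part it reveals the whole structure at infinity, provided that growth rates are used in place of eigenvalues.

We write $\norm\cdot$ for the spectral norm, $\norm\cdot_F$ for the Frobenius norm, $\sigma_1\geq\sigma_2\geq\dots$ for singular values, and $\kappa(V)=\norm V\|V^{-1}\|$. We put
$$
\dist(\cP,\tP):=\sup_j\max\big\{\|\tE_j-E_j\|,\|\tA_j-A_j\|\big\}.
$$
The \emph{eigenvector condition number} of a time-varying pencil is
$$
\kappa_V(\cP):=\inf\Big\{\sup_j\kappa(V_j):\ V_j,W_j\text{ invertible},\ W_jE_jV_{j+1}\text{ and }W_jA_jV_j\text{ diagonal}\Big\},
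$$
where $\inf\emptyset=\infty$. For a matrix $M$, as usual, $\kappa_V(M)$ is the infimum of $\kappa(V)$ over all $V$ for which $V^{-1}MV$ is diagonal.

%-----------------------------------------------------------
\subsection{Results on the condition number}

The main theorem assumes no regularity, invertibility or slow variation. It is stated for $j\in\mathbb Z$; finite and one-sided sequences can be extended by zeros.

\begin{theorem}\label{thm:main}
\begin{enumerate}[\rm (i)]
\item Let $\cP=(E_j,A_j)_{j\in\mathbb Z}$ satisfy $\norm{E_j},\norm{A_j}\leq1$, and let $0<\tau\leq1$. There are a pencil $\tP$ with invertible coefficients and $\dist(\cP,\tP)\leq\tau$, and matrices $V_j,W_j$, such that for all $j$
\begin{equation}\label{eq:normalform}
W_j\tA_jV_j=I,\qquad W_j\tE_jV_{j+1}\text{ is diagonal},\qquad \norm{V_j}^2,\norm{W_j}^2\leq\frac{28n}\tau.
\end{equation}
In particular, $\kappa(V_j)$, $\kappa(W_j)$ and $\kappa_V(\tP)$ are at most $28n(1+1/\tau)$.

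\item For every $n\geq2$ there is $\tau_0(n)>0$ with the following property. For each $0<\tau\leq\tau_0(n)$ there is a pencil $\cP$ with $E_j=I$ and $\norm{A_j}\leq1$ such that
$$
\kappa_V(\tP)\geq\frac n{2000\,\tau}\qquad\text{whenever }\dist(\cP,\tP)\leq\tau.
$$
\end{enumerate}
\end{theorem}

Three complements are proved along with the theorem.
\begin{itemize}
\item The decoupled solutions can also be made exponentially separated, at rate $\tau^2/(102n)$, see Corollary~\ref{cor:sep}.
\item The order $n/\tau$ and the separation carry over to complex differential equations, see Corollary~\ref{cor:ode}. This is a quantitative form of the theorems of Millionshchikov and Bylov.
\item For real pencils the perturbation and the transformations in (i) can be taken real, at the cost of a factor $O(\log^2(en))$, see Remark~\ref{rem:real}.
\end{itemize}

Independent Gaussian perturbations are not suited to Theorem~\ref{thm:main}, since rare bad events do occur on a long time interval. We use a variational principle instead. Consider a finite horizon $0\leq j<T$. If all $E_j$ are invertible, let $\Phi_{\cP}:=E_{T-1}^{-1}A_{T-1}\cdots E_0^{-1}A_0$ and
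\begin{equation}\label{eq:vol}
\vol_k(\cP):=\sigma_1(\Phi_\cP)\cdots\sigma_k(\Phi_\cP)\prod_{j=0}^{T-1}|\det E_j|,\qquad k=0,\dots,n.
\end{equation}
We call $\tP$ an \emph{extremal $\tau$-perturbation} of $\cP$ if it maximizes
\begin{equation}\label{eq:functional}
\sum_{k=0}^n\log\vol_k(\tP)-\frac{2en}{\tau^2}\sum_{j=0}^{T-1}\Big(\|\tE_j-E_j\|_F^2+\|\tA_j-A_j\|_F^2\Big)
\end{equation}
among all pencils with invertible $\tE_j$. Maximality can be tested by changing one time step only, and this is why the resulting bounds do not depend on $T$. With the discriminant in place of the volumes, the same argument applies to a single matrix.

\begin{theorem}\label{thm:const}
Let $M\in\Comp^{n,n}$ with $\norm M\leq1$, and let $0<\tau\leq1$. There is $X\in\Comp^{n,n}$ with $\norm X\leq\tau$ such that $M+X$ has simple eigenvalues and
$$
\kappa_V(M+X)\leq\frac{42\sqrt{n\log(en)}}\tau.
$$
\end{theorem}

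Thus, for large $n$ and small $\tau$, time dependence makes the worst case strictly worse. The matrix $X$ is not Gaussian, so Theorem~\ref{thm:const} makes no claim about the expected value estimated in \cite{BW}.

%-----------------------------------------------------------
\subsection{Results on the index}

We say that $\cP$ has a \emph{Weierstrass form with bound $\Gamma$} if
\begin{equation}\label{eq:weier}
P_jE_jQ_{j+1}=\begin{bmatrix}N&0\\0&I_{n-m}\end{bmatrix},\qquad
P_jA_jQ_j=\begin{bmatrix}I_m&0\\0&\Omega_j\end{bmatrix},
\end{equation}
where $N\in\Comp^{m,m}$ is a fixed nilpotent Jordan matrix and $P_j^{\pm1}$, $Q_j^{\pm1}$, $\Omega_j$ have norm at most $\Gamma$. The \emph{index} is the size of the largest block of $N$. For differential-algebraic equations, the analogous form characterizes regularity \cite{ELM}.

The pencils $\lambda E_j-A_j$ may all have the wrong index. To see this, let $S$ be the cyclic shift,
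\begin{equation}\label{eq:shift}
Se_1=e_n,\qquad Se_{k+1}=e_k,\quad k=1,\dots,n-1,
\end{equation}
and let $N$ be one Jordan block of size $n$. For $A_j=I$ and $E_j=S^jNS^{-j-1}$ the index is $n$. However, each $E_j$ is an orthogonal projection, so each $\lambda E_j-A_j$ has index one.

For every block of $N$ of size $\ell$, write down the number $1/\ell$ exactly $\ell$ times, and order the resulting list as $s_1\geq\dots\geq s_m$. This list determines the sizes of all blocks, and for $m\geq1$ the index is $1/s_m$. A \emph{complex Ginibre matrix} has independent centered complex Gaussian entries of variance $1/n$.

\begin{theorem}\label{thm:index}
Let $0<\tau<1$ and $T\geq\log(1/\tau)$. Let $\cP=(E_j,A_j)_{0\leq j<T}$ have a Weierstrass form with bound $\Gamma$, and let $\widehat\cP$ be any pencil with $\dist(\cP,\widehat\cP)\leq\tau$. Let $\tP$ be
\begin{enumerate}[\rm (a)]
\item an extremal $\tau$-perturbation of $\widehat\cP$, or
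\item the pencil $(\widehat E_j+\tau G_j,\widehat A_j+\tau G_j')_j$, with independent complex Ginibre matrices $G_j,G'_j$.
\end{enumerate}
There is a constant $C$, depending only on $n$ and $\Gamma$, such that the growth rates $\mu_k:=\sigma_k(\Phi_{\tP})^{1/T}$ satisfy
\begin{equation}\label{eq:rates}
C^{-1}\tau^{-s_k}\leq\mu_k\leq C\tau^{-s_k}\quad(k\leq m),\qquad\mu_k\leq C\quad(k>m).
\end{equation}
This holds always in case {\rm(a)}, and with probability at least $1-e^{-T}$ in case {\rm(b)}.
\end{theorem}

Hence the log-log plot of $1/\mu_k$ against $\tau$ stays within a bounded distance of a line of slope $s_k$, for $k\leq m$ and all $\tau$ down to the size of the data error. Blocks of all sizes are allowed, including size one.

%-----------------------------------------------------------
\subsection{Organization of the paper}

Section~\ref{sec:upper} contains two lemmas, the proof of Theorem~\ref{thm:main}(i), and its complements. The example for Theorem~\ref{thm:main}(ii) is given in Section~\ref{sec:lower}. Section~\ref{sec:const} treats constant matrices, and Section~\ref{sec:index} proves Theorem~\ref{thm:index}.

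%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theorem~\ref{thm:main}(i): auxiliary results, proof, and corollaries}\label{sec:upper}

A point where a polynomial is largest cannot be close to its zeros. This principle is familiar from Fekete points and from plank problems, see \cite{GKP}. We need a version that controls all zeros on a line.

\begin{lemma}\label{lem:zeros}
Let $p$ be a nonzero polynomial on $\Comp^q$, let $\omega>0$, and let $z_0$ maximize $\log|p(z)|-\norm z^2/(2\omega^2)$. For a unit vector $v$ write
$$
p(z_0+\zeta v)=p(z_0)\prod_{i=1}^d(1+\zeta g_i),\qquad|g_1|\geq\dots\geq|g_d|\geq0.
$$
Then, for $i=1,\dots,d$,
\begin{equation}\label{eq:zeros}
|g_i|\leq|g_1\cdots g_i|^{1/i}\leq\frac1\omega\sqrt{\frac ei}.
\end{equation}
Moreover,
\begin{equation}\label{eq:zerosum}
\sum_{i=1}^d|g_i|\leq\frac{2\sqrt{ed}}\omega,\qquad|z_0^*v|\leq2\omega\sqrt{ed}.
\end{equation}
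\end{lemma}

\begin{proof}
By maximality, for all $\zeta\in\Comp$,
\begin{equation}\label{eq:max}
\sum_{l=1}^d\log|1+\zeta g_l|\leq\frac{2\operatorname{Re}(\zeta z_0^*v)+|\zeta|^2}{2\omega^2}.
\end{equation}
Averaging over the circle $|\zeta|=r$ gives $\sum_l\max\{0,\log(r|g_l|)\}\leq r^2/(2\omega^2)$. In particular $r^i|g_1\cdots g_i|\leq e^{r^2/(2\omega^2)}$, and the choice $r=\omega\sqrt i$ proves \eqref{eq:zeros}. Summation gives the first inequality in \eqref{eq:zerosum}. The terms of first order in $\zeta$ on the two sides of \eqref{eq:max} must agree. Therefore $z_0^*v=\omega^2\sum_lg_l$, which gives the second inequality.
\end{proof}

The next lemma turns an estimate for scalar products into an estimate for norms. It is a finite-dimensional form of a rescaling theorem of Tselishchev \cite{Tsel}; we include a proof with the constant that we use.

\begin{lemma}\label{lem:scale}
Let $R_1,\dots,R_n\in\Comp^{n,n}$ have rank one, and assume that $\sum_k|w^*R_ku|\leq U$ for all unit vectors $u,w$. Then $R_k=Ve_ke_k^*W$ for all $k$, with matrices $V,W$ satisfying $\norm V^2=\norm W^2\leq4U/\pi$.
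\end{lemma}

\begin{proof}
Write $R_k=a_kb_k^*$. For $t\in\mathbb R^n$ let $V_t$ have the columns $e^{t_k/2}a_k$, and let $W_t$ have the rows $e^{-t_k/2}b_k^*$. Then
$$
\norm{V_t}^2+\norm{W_t}^2=\max_{\rho,\rho'}\sum_k\big(e^{t_k}a_k^*\rho a_k+e^{-t_k}b_k^*\rho'b_k\big),
$$
where $\rho,\rho'$ range over the positive semidefinite matrices of trace one. The sum is convex in $t$ and affine in $(\rho,\rho')$, and the latter variable ranges over a compact convex set. By the minimax theorem,
$$
\inf_t\big(\norm{V_t}^2+\norm{W_t}^2\big)=2\max_{\rho,\rho'}\sum_k(a_k^*\rho a_k)^{1/2}(b_k^*\rho'b_k)^{1/2}.
$$
Let $w,u$ be independent centered complex Gaussian vectors with covariances $\rho,\rho'$. Then $\mathbb E|w^*a|=\frac{\sqrt\pi}2(a^*\rho a)^{1/2}$, and likewise for $u$. So the last sum equals
$$
\frac4\pi\,\mathbb E\sum_k|w^*R_ku|\leq\frac{4U}\pi\,\mathbb E\norm w\,\mathbb E\norm u\leq\frac{4U}\pi.
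$$
The infimum is attained, because all $a_k,b_k$ are nonzero. At a minimizer the two norms are equal, since otherwise adding a constant to all $t_k$ would lower the sum of their squares.
\end{proof}

For a pencil $\tP$ with invertible coefficients, $\Phi(t,s)$ denotes the matrix that maps $x_s$ to $x_t$ along solutions. Thus $\Phi(j+1,j)=\tE_j^{-1}\tA_j$.

\begin{proposition}\label{prop:extremal}
Let $\tau>0$. Every pencil $\cP=(E_j,A_j)_{0\leq j<T}$ has an extremal $\tau$-perturbation. Any such $\tP$ has invertible coefficients and satisfies
\begin{equation}\label{eq:size}
\dist(\cP,\tP)\leq\tau,\qquad\|\tE_j^{-1}\|\leq6\sqrt n/\tau.
\end{equation}
Furthermore, there are projections $\Pi_k(j)$ of rank $k$, for $0\leq k\leq n$, with
$$
\Pi_k(j)\Pi_l(j)=\Pi_{\min\{k,l\}}(j),\qquad\Phi(t,s)\Pi_k(s)=\Pi_k(t)\Phi(t,s),
$$
such that, for all unit vectors $u,w$, all $0\leq j<T$, and all $0\leq s<t<T$,
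\begin{gather}
\sum_{k=1}^n\big|w^*\Pi_k(j)\tA_j^{-1}u\big|\leq\frac{4en}\tau,\label{eq:l1}\\
\big\|\Phi(s,t)\Pi_k(t)\tA_t^{-1}\big\|\,\big\|\Phi(t,s)(I-\Pi_k(s))\tA_s^{-1}\big\|\leq\frac{60n}{\tau^2}.\label{eq:order}
\end{gather}
\end{proposition}

\begin{proof}
We first express the volumes by polynomials. Let $F,F'$ be unitary matrices with columns $f_i,f_i'$. For $0\leq k\leq n$ consider the linear map
$$
\mathcal L_k:(x_0,\dots,x_T)\mapsto(E_jx_{j+1}-A_jx_j)_{0\leq j<T}
$$
on the space of sequences with
$$
x_0\in\operatorname{span}(f_1,\dots,f_k),\qquad x_T\in\operatorname{span}(f'_{k+1},\dots,f'_n).
$$
In these bases $\mathcal L_k$ is a square matrix of size $nT$. Let $p_k(\cP;F,F')$ be its determinant, which is a polynomial in the entries of $\cP$. If the $E_j$ are invertible, elimination of $x_1,\dots,x_{T-1}$ gives
$$
|p_k(\cP;F,F')|=\big|\det[(f_a')^*\Phi_\cP f_b]_{a,b=1}^k\big|\prod_j|\det E_j|\leq\vol_k(\cP).
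$$
Equality holds for all $k$ at once if $F,F'$ consist of right and left singular vectors of $\Phi_\cP$. The matrices $\mathcal L_0$ and $\mathcal L_n$ are block triangular. So, up to factors of modulus one that depend only on $F,F'$, we have $p_0=\prod_j\det E_j$ and $p_n=\prod_j\det A_j$.

Put $\omega:=\tau/(2\sqrt{en})$, so that $1/(2\omega^2)=2en/\tau^2$. Regard a perturbation $z$ of $\cP$ as a vector in $\Comp^{2n^2T}$, and consider
$$
\sum_{k=0}^n\log|p_k(\cP+z;F,F')|-\frac{\norm z^2}{2\omega^2}.
$$
This function of $(z,F,F')$ is upper semicontinuous. It is finite when $\cP+z=(I,I)_j$ and $F=F'$, and it tends to $-\infty$ as $\norm z\to\infty$, uniformly in $F,F'$. Hence it attains a finite maximum. By the previous paragraph, the $z$-components of its maximizers correspond exactly to the extremal $\tau$-perturbations. Fix a maximizer and write $\tP=\cP+z_0$. From now on $F,F'$ are fixed, and we apply Lemma~\ref{lem:zeros} to $p:=p_0p_1\cdots p_n$.

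All $p_k$ are nonzero at $\tP$, so $\tE_j$ and $\tA_j$ are invertible. Let $u,w$ be unit vectors, and add $\zeta uw^*$ to one of the matrices $\tE_j$, $\tA_j$. This changes each $\mathcal L_k$ by a matrix of rank at most one, so each $p_k$ is affine in $\zeta$. One of $p_0,p_n$ is constant. Hence Lemma~\ref{lem:zeros} applies with $d=n$, and \eqref{eq:zerosum} gives
$$
|u^*(\tE_j-E_j)w|,\ |u^*(\tA_j-A_j)w|\leq2\omega\sqrt{en}=\tau.
$$
When $\tE_j$ is changed, $p_0$ is multiplied by $1+\zeta w^*\tE_j^{-1}u$. So \eqref{eq:zeros} gives $\|\tE_j^{-1}\|\leq\sqrt e/\omega=2e\sqrt n/\tau$. This proves \eqref{eq:size}.

Since $\mathcal L_k$ is injective, the subspaces
$$
\Phi(j,0)\operatorname{span}(f_1,\dots,f_k)\qquad\text{and}\qquad\Phi(j,T)\operatorname{span}(f'_{k+1},\dots,f'_n)
$$
are complementary. Let $\Pi_k(j)$ be the projection onto the first along the second. The first subspaces increase with $k$ and the second decrease, and both are transported by $\Phi$. This gives the algebraic properties of the projections.

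Consider the equation $\mathcal L_kx=b$, where $b$ has the block $u$ in position $s$ and zeros elsewhere. Substitution shows that its solution is
\begin{equation}\label{eq:green}
x_t=\begin{cases}-\Phi(t,s)\Pi_k(s)\tA_s^{-1}u,&t\leq s,\\ \Phi(t,s)(I-\Pi_k(s))\tA_s^{-1}u,&t>s.\end{cases}
\end{equation}
By the matrix determinant lemma, adding $\zeta uw^*$ to $\tA_j$ therefore multiplies $p_k$ by
$$
1+\zeta\,w^*\Pi_k(j)\tA_j^{-1}u.
$$
Now \eqref{eq:zerosum} gives \eqref{eq:l1}, because $2\sqrt{en}/\omega=4en/\tau$. By \eqref{eq:zeros}, each single term of \eqref{eq:l1} is at most $\sqrt e/\omega$.

Finally, let $u,w,u',w'$ be unit vectors and $s<t$. Add $\zeta uw^*/\sqrt2$ to $\tA_s$ and $\zeta u'w'^*/\sqrt2$ to $\tA_t$. This is again a unit direction. By \eqref{eq:green}, $p_k$ is multiplied by $\det(I_2+\zeta K/\sqrt2)$, where
$$
K=\begin{bmatrix}w^*\Pi_k(s)\tA_s^{-1}u&w^*\Phi(s,t)\Pi_k(t)\tA_t^{-1}u'\\-w'^*\Phi(t,s)(I-\Pi_k(s))\tA_s^{-1}u&w'^*\Pi_k(t)\tA_t^{-1}u'\end{bmatrix}.
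$$
The nonzero eigenvalues of $K/\sqrt2$ are among the numbers $g_i$. So \eqref{eq:zeros} with $i=2$ gives $|\det K|\leq e/\omega^2$. We also know that $|K_{11}K_{22}|\leq e/\omega^2$. Hence $|K_{12}K_{21}|\leq2e/\omega^2=8e^2n/\tau^2$. Maximizing over the four vectors proves \eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take an extremal $\tau$-perturbation of the finite pencil $(E_j,A_j)_{-T\leq j<T}$. For each $j$ the matrices
$$
R_k:=(\Pi_k(j)-\Pi_{k-1}(j))\tA_j^{-1},\qquad k=1,\dots,n,
$$
have rank one and add up to $\tA_j^{-1}$. By \eqref{eq:l1} they satisfy the assumption of Lemma~\ref{lem:scale} with $U=8en/\tau$. We obtain $V_j,W_j$ with
$$
V_jW_j=\tA_j^{-1},\qquad\norm{V_j}^2=\norm{W_j}^2\leq\frac{32e}\pi\cdot\frac n\tau\leq\frac{28n}\tau.
$$
Consequently,
\begin{equation}\label{eq:inverses}
W_j\tA_jV_j=I,\qquad V_j^{-1}=W_j\tA_j,\qquad W_j^{-1}=\tA_jV_j,\qquad\Pi_k(j)=V_j\diag(I_k,0)V_j^{-1}.
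\end{equation}
Since $\Phi$ intertwines the projections, the matrix $W_j\tE_jV_{j+1}=V_j^{-1}\Phi(j,j+1)V_{j+1}$ is diagonal for $-T\leq j<T-1$.

For each fixed $j$, the matrices $\tE_j,\tA_j,V_j,W_j$ and their inverses are bounded independently of $T$. A diagonal argument gives a sequence $T\to\infty$ along which they converge for every $j$. The limits satisfy \eqref{eq:normalform}, and they also inherit \eqref{eq:size}--\eqref{eq:order} and \eqref{eq:inverses}. The bounds on the condition numbers follow from \eqref{eq:inverses} and $\|\tA_j\|\leq1+\tau$.
\end{proof}

Inequality \eqref{eq:order} says that the decoupled solutions are ordered by growth on every time interval, up to a fixed factor. One more small perturbation makes the ordering strict.

\begin{corollary}\label{cor:sep}
Let $\cP$ and $\tau$ be as in Theorem~\ref{thm:main}{\rm(i)}. Within distance $\tau$ of $\cP$ there is a pencil with invertible coefficients that is diagonalized by matrices $V_j,W_j$ with $\sup_j\norm{V_j}\cdot\sup_j\|V_j^{-1}\|\leq84n/\tau$, and whose nonzero solutions $x^{(k)}_j\in\operatorname{span}(V_je_k)$ satisfy
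\begin{equation}\label{eq:sep}
\frac{\|x^{(k+1)}_t\|}{\|x^{(k+1)}_s\|}\leq\frac{540n}{\tau^2}\exp\Big(-\frac{\tau^2(t-s)}{102n}\Big)\frac{\|x^{(k)}_t\|}{\|x^{(k)}_s\|},\qquad s\leq t,\quad1\leq k<n.
\end{equation}
\end{corollary}

\begin{proof}
Carry out the preceding proof with $\tau/2$ in place of $\tau$. Then $\|\tA_j\|\leq3/2$, which gives the bound $84n/\tau$. By \eqref{eq:order}, inequality \eqref{eq:sep} holds without the exponential factor.

Let $\theta:=\exp(-\tau^2/(102n))$ and $\Theta:=\diag(1,\theta,\dots,\theta^{n-1})$, and replace $\tA_j$ by $\tA_jV_j\Theta V_j^{-1}$. The same $V_j,W_j$ diagonalize the new pencil. The $k$th solution gains the factor $\theta^{k-1}$ in each step, which proves \eqref{eq:sep}. Moreover, by \eqref{eq:l1},
$$
\|I-V_j\Theta V_j^{-1}\|=(1-\theta)\Big\|\sum_{k=1}^{n-1}\theta^{k-1}(I-\Pi_k(j))\Big\|\leq(1-\theta)\Big(n+\frac32\cdot\frac{8en}\tau\Big)\leq\frac\tau3.
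$$
So the second change of $\tA_j$ has norm at most $\tau/2$.
\end{proof}

\begin{corollary}\label{cor:ode}
There is an absolute constant $C$ with the following property. Let $M:\mathbb R\to\Comp^{n,n}$ be measurable with $\norm{M(t)}\leq1$, and let $0<\tau\leq1$. Then there are a measurable $\widetilde M$ with $\|\widetilde M(t)-M(t)\|\leq\tau$ and a Lipschitz matrix function $V$ with
$$
\sup_t\norm{V(t)}\cdot\sup_t\|V(t)^{-1}\|\leq Cn/\tau,
$$
such that $x=V(t)y$ transforms $x'=\widetilde M(t)x$ into a bounded diagonal system. The decoupled solutions satisfy \eqref{eq:sep} for all real $s\leq t$, with $C$ in place of $540$ and $102$.
\end{corollary}

\begin{proof}
Let $\Psi(t,s)$ be the evolution operator of $x'=M(t)x$. Apply Corollary~\ref{cor:sep} to $E_j=I/e$ and $A_j=\Psi(j+1,j)/e$, with $c\tau$ in place of $\tau$ for a small absolute constant $c$. The perturbed one-step matrices have the form $B_j=\Psi(j+1,j)(I+Z_j)$ with $\norm{Z_j}=O(c\tau)$. For $t=j+s$ with $0\leq s<1$ put
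$$
X(t):=\Psi(t,j)(I+sZ_j),\qquad\widetilde M(t):=M(t)+\Psi(t,j)Z_jX(t)^{-1}.
$$
Then $X'=\widetilde MX$ on $(j,j+1)$, and $\|\widetilde M-M\|\leq\tau$ if $c$ is small enough. The matrices $X(t)^{\pm1}$ and $B_j^{\pm1}$ are bounded by an absolute constant. So \eqref{eq:sep} extends to real times.

Let $\Lambda_j$ be the principal logarithm of the diagonal matrix $V_{j+1}^{-1}B_jV_j$. The $\Lambda_j$ are bounded. The function $V(t):=X(t)V_je^{-s\Lambda_j}$ is continuous at the integers, and it transforms the system into $y'=\Lambda_jy$. The functions $\|V_je^{-s\Lambda_j}\|^2$ and $\|e^{s\Lambda_j}V_j^{-1}\|^2$ are convex in $s$, being suprema of nonnegative combinations of real exponentials. Hence they are largest at $s=0$ or $s=1$, where $V_je^{-s\Lambda_j}$ equals $V_j$ or $B_j^{-1}V_{j+1}$. This gives the bound on $V$.
\end{proof}

\begin{remark}\label{rem:real}
For a real pencil, Theorem~\ref{thm:main}(i) holds with real $\tP,V_j,W_j$ if $28n$ is replaced by $Cn\log^2(en)$, with an absolute constant $C$. To see this, maximize over real perturbations and orthogonal $F,F'$, and take real $u,w$. The numbers $g_1,\dots,g_n$ of Lemma~\ref{lem:zeros} are then real, and $z_0^*v=\omega^2\sum_kg_k$ as before.

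Put $f(t):=\prod_k(1-t^2g_k^2)$. Adding \eqref{eq:max} for $\zeta=\pm t$ gives $\log|f(t)|\leq t^2/\omega^2$ on $\mathbb R$. For $|t|\geq R:=\omega\sqrt n$, Chebyshev's growth bound for polynomials then gives $\log|f(t)|\leq n+2n\log(2|t|/R)$. Since all zeros of $f$ are real, Poisson's formula yields
$$
\sum_k\log(1+y^2g_k^2)=\frac y\pi\int_{\mathbb R}\frac{\log|f(t)|}{t^2+y^2}\,dt\leq\frac{8+4\log2}\pi\cdot\frac{y\sqrt n}\omega,\qquad y>0.
$$
The choice $y=1/|g_k|$ shows that $|g_k|\leq5\sqrt n/(k\omega)$. We take $\omega=\tau/(5\sqrt n\log(en))$. Then $\dist(\cP,\tP)\leq\tau$, and both $\|\tE_j^{-1}\|$ and the sum in \eqref{eq:l1} are at most $25n\log^2(en)/\tau$. With real Gaussian vectors, Lemma~\ref{lem:scale} holds with $\pi/2$ in place of $4/\pi$. The construction of $V_j,W_j$ and the passage to the limit are unchanged.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
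\section{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:lower}

The example is constant except for one step. Its past forces one flag of subspaces on any diagonalizing basis, and its future forces another. The exceptional step makes these flags nearly nontransversal in $n-1$ ways, and a perturbation of size $\tau$ can repair only a fraction of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $n\geq2$. Throughout the proof $\tau$ is small in terms of $n$, and the constants in $O(\cdot)$ depend only on $n$. Choose $D=\diag(d_1,\dots,d_n)$ with
$$
1=d_1>d_2>\dots>d_n=\tfrac14,\qquad d_1-d_2\geq\tfrac14,\qquad d_{n-1}-d_n\geq\tfrac14.
$$
With $S$ from \eqref{eq:shift} and $\mathbf 1=[1,\dots,1]^\top$, put $E_j=I$ and
$$
A_j=D\quad(j\neq0),\qquad A_0=\tfrac12\big(S+\beta\mathbf 1e_1^*\big),\qquad\beta:=\frac{400\tau}{\sqrt{n-1}}.
$$
Let $\dist(\cP,\tP)\leq\tau$. The matrices $B_j:=\tE_j^{-1}\tA_j=A_j+Z_j$ are invertible, and $\norm{Z_j}\leq2\tau/(1-\tau)\leq3\tau$. Suppose that $V_j,W_j$ diagonalize $\tP$ and that $\sup_j\kappa(V_j)<\infty$. Then $V_{j+1}^{-1}B_jV_j$ is diagonal. We show that $\kappa(V_0)\geq n/(2000\tau)$.

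\emph{The two flags.} For $1\leq k<n$ let $r_k:=(d_k+d_{k+1})/2$. With $x$ ranging over the solutions of $x_{j+1}=B_jx_j$, put
$$
\mathcal U_k:=\Big\{x_0:\sup_{j\leq0}r_k^{-j}\norm{x_j}<\infty\Big\},\qquad
\mathcal S_k:=\Big\{x_1:\sup_{j\geq1}r_k^{-j}\norm{x_j}<\infty\Big\}.
$$
The spaces $\mathcal U_k$ increase with $k$ and the spaces $\mathcal S_k$ decrease. The projections $V_je_ie_i^*V_j^{-1}$ are uniformly bounded and map solutions to solutions. Therefore $\mathcal U_k$ and $B_0^{-1}\mathcal S_k$ are spanned by columns of $V_0$.

We locate these spaces by the standard Lyapunov--Perron argument. Let $J=\diag(I_k,0)$. By variation of constants, a sequence $(x_j)_{j\leq0}$ of finite norm $\sup_jr_k^{-j}\norm{x_j}$ is a solution with $Jx_0=\xi$ if and only if
$$
x_j=D^j\xi-\sum_{i=j}^{-1}D^{j-i-1}JZ_ix_i+\sum_{i<j}D^{j-i-1}(I-J)Z_ix_i,\qquad j\leq0.
$$
In this norm the two sums define an operator of norm at most
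$$
3\tau\Big(\frac1{d_k-r_k}+\frac1{r_k-d_{k+1}}\Big)=\frac{12\tau}{d_k-d_{k+1}}.
$$
So for each $\xi\in\operatorname{span}(e_1,\dots,e_k)$ there is exactly one such solution, and it satisfies $\norm{x_0-\xi}\leq13\tau\norm\xi/(d_k-d_{k+1})$. The same argument on $j\geq1$, with $(I-J)x_1$ prescribed, gives the same estimate for $\mathcal S_k$ and $\operatorname{span}(e_{k+1},\dots,e_n)$.

Hence there are matrices $L,L'=I+O(\tau)$ such that, for every $k$, the first $k$ columns of $L$ span $\mathcal U_k$ and the last $n-k$ columns of $L'$ span $\mathcal S_k$. We may also assume that
$$
Le_1=e_1+z,\qquad L'e_n=e_n+z',\qquad\norm z,\norm{z'}\leq52\tau.
$$

\emph{The exceptional step.} Let $H:=2(L')^{-1}B_0L=S+O(\tau)$. Its first column is
$$
He_1=e_n+\beta\mathbf 1+y+O(\tau^2),\qquad y:=Sz+2Z_0e_1-z',\qquad\norm y\leq110\tau.
$$
Let $\mathcal K$ be the set of $k<n$ with $|y_k|\leq\beta/2$. At most $(110/200)^2(n-1)$ indices fail this condition, so $|\mathcal K|\geq(n-1)/2$. For $k\in\mathcal K$ put $h_k:=\beta+y_k$, so that $\beta/2\leq|h_k|\leq3\beta/2$.

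The leading $k\times k$ block $H_k$ of $H$ is a nilpotent Jordan block plus $O(\tau)$. Thus
$$
\det H_k=(-1)^{k+1}h_k+O(\tau^2),\qquad\adj H_k=(-1)^{k+1}e_1e_k^*+O(\tau).
$$
For $k\in\mathcal K$ the block $H_k$ is therefore invertible, and $H_k^{-1}=h_k^{-1}e_1e_k^*+O(1)$. It follows that $\mathcal U_k$ and $B_0^{-1}\mathcal S_k$ are complementary. The projection onto the first along the second is
$$
\Pi_k=L\diag(H_k^{-1},0)HL^{-1}=h_k^{-1}e_1e_{k+1}^*+O(1).
$$

Each $V_0^{-1}\Pi_kV_0$ is a coordinate projection, and their ranges are nested. Hence the alternating sum of the $\Pi_k$, taken over $k\in\mathcal K$ in increasing order, has the form $V_0\Lambda V_0^{-1}$, where $\Lambda$ is diagonal with entries in $\{0,1,-1\}$. Consequently,
$$
\kappa(V_0)\geq\Big(\sum_{k\in\mathcal K}|h_k|^{-2}\Big)^{1/2}-O(1)\geq\frac{n-1}{600\sqrt2\,\tau}-O(1)\geq\frac n{2000\,\tau}
$$
for all sufficiently small $\tau$.
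\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Constant matrices}\label{sec:const}

For a single matrix there is an extra constraint: all eigenvalues move inside one bounded disc. An area argument, in the spirit of the one in \cite{BKMS}, turns this into a better dependence on $n$.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
We may assume that $n\geq2$. Let $p(X)$ be the discriminant of the characteristic polynomial of $M+X$. Put $\omega:=\tau/(2\sqrt{2en})$, and let $X$ maximize $\log|p(X)|-\norm X_F^2/(2\omega^2)$. Then $B:=M+X$ has simple eigenvalues. Denote its spectral projections by $R_1,\dots,R_n$.

Fix unit vectors $u,w$. We have
\begin{equation}\label{eq:char}
\det(\lambda I-B-\zeta uw^*)=\chi(\lambda)-\zeta\psi(\lambda),
\end{equation}
where $\chi(\lambda)=\det(\lambda I-B)$ and $\psi(\lambda)=w^*\adj(\lambda I-B)u$. The discriminant has degree at most $2n-2$ in the coefficients, so $p(X+\zeta uw^*)$ has degree at most $2n-2$ in $\zeta$. By Lemma~\ref{lem:zeros}, $|u^*Xw|\leq\tau$. Since $u,w$ are arbitrary, $\norm X\leq\tau$. The lemma also shows that the $i$th smallest zero of $p(X+\zeta uw^*)$ has modulus at least $\omega\sqrt{i/e}$.

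Near $\zeta=0$ the eigenvalues of $B+\zeta uw^*$ are power series $\lambda_k(\zeta)$, and $\lambda_k'(0)=w^*R_ku$. Number them so that their radii of convergence satisfy $\rho_1\leq\dots\leq\rho_n\leq\infty$. We claim that
\begin{equation}\label{eq:radii}
\rho_k\geq t_k:=\omega\sqrt{k/(2e)}.
\end{equation}
For each finite $\rho_l$ choose a singular point of $\lambda_l$ on its circle of convergence. At such a point $\zeta_0$, the function $\lambda_l$ is a branch of a Puiseux cycle of some length $\ell\geq2$. Different indices $l$ with the same $\zeta_0$ give different branches. A cycle of length $\ell$ has $\ell$ branches, and their differences are $O(|\zeta-\zeta_0|^{1/\ell})$. So it contributes at least $\ell-1\geq\ell/2$ to the order of vanishing of the discriminant at $\zeta_0$. Hence, if $\rho_k<\infty$, the discriminant has at least $k/2$ zeros in $|\zeta|\leq\rho_k$, counted with multiplicity. This proves \eqref{eq:radii}.

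Consider the indices $k$ with $\lambda_k'(0)\neq0$. By \eqref{eq:char}, the rational function $\chi/\psi$ maps $\lambda_k(\zeta)$ back to $\zeta$. So $\lambda_k$ is injective on the disc $|\zeta|<t_k$. The images of these discs are disjoint, since otherwise two of the functions $\lambda_k$ would agree on an open set. As $t_k\leq\tau$, the images lie in the disc of radius $1+2\tau\leq3$. The $k$th image has area at least $\pi t_k^2|\lambda_k'(0)|^2$. Therefore $\sum_kt_k^2|w^*R_ku|^2\leq9$, and the Cauchy--Schwarz inequality gives
$$
\sum_k|w^*R_ku|\leq3\Big(\sum_kt_k^{-2}\Big)^{1/2}\leq\frac{3\sqrt{2e\log(en)}}\omega=\frac{12e\sqrt{n\log(en)}}\tau.
$$

Now apply Lemma~\ref{lem:scale}. Since $\sum_kR_k=I$, we have $W=V^{-1}$, and $V$ diagonalizes $B$. Thus $\kappa(V)\leq\frac{48e}\pi\sqrt{n\log(en)}/\tau$, and $48e/\pi<42$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
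\section{Proof of Theorem~\ref{thm:index}}\label{sec:index}

We use the inequality of Carbery and Wright \cite{CW}. It states that for a nonzero polynomial $f$ of degree at most $d$ and a nondegenerate Gaussian vector $g$,
$$
\mathbb P\Big(|f(g)|\leq\varepsilon\big(\mathbb E|f(g)|^2\big)^{1/2}\Big)\leq C_0\,d\,\varepsilon^{1/d},\qquad\varepsilon>0,
$$
with an absolute constant $C_0$. Take $d=n$, and let $g=(G,G')$ be a pair of independent Ginibre matrices. We integrate the inequality and use that all norms on the space of these polynomials are equivalent. This gives
\begin{equation}\label{eq:CW}
\mathbb E|f(G,G')|^{-1/(2n)}\leq C(n)\,|f(Z,Z')|^{-1/(2n)}\qquad\text{whenever }\norm Z,\norm{Z'}\leq3.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Below, $C$ denotes constants that depend only on $n$ and $\Gamma$. Put $s_k:=0$ for $k>m$, and
$$
\nu_k:=s_{k+1}+\dots+s_n,\qquad M_k:=\max\big\{|p_k(\cP';F,F')|:\dist(\cP,\cP')\leq2\tau,\ F,F'\text{ unitary}\big\},
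$$
with the polynomials $p_k$ from the proof of Proposition~\ref{prop:extremal}. Then $M_k>0$, and $M_k$ is the supremum of $\vol_k$ over the pencils within distance $2\tau$ of $\cP$. We shall prove that
\begin{equation}\label{eq:goal}
\vol_k(\tP)\leq C^T\tau^{T\nu_k}\quad(0\leq k\leq n),\qquad\vol_k(\tP)\geq C^{-T}\tau^{T\nu_k}\quad(0\leq k\leq m).
\end{equation}
Since $\mu_k^T=\vol_k(\tP)/\vol_{k-1}(\tP)$, this gives \eqref{eq:rates} for $k\leq m+1$. The remaining cases follow because the $\mu_k$ decrease with $k$.

The transformations in \eqref{eq:weier} change $\vol_k$ by a factor between $C^{-T}$ and $C^T$. They change the norms of perturbations by a factor of at most $\Gamma^2$. So the first two estimates can be made in the coordinates \eqref{eq:weier}. We order the blocks of $N$ by increasing size.

\emph{An upper bound.} Let $\cP'$ have invertible $E_j'$, and let its $j$th coefficients differ from those of $\cP$ by at most $a_j\tau$, where $a_j\geq1$. We use the diagonal scaling from Lidskii's theory. Let $\Sigma$ be diagonal, with the entries $1,\tau^{1/\ell},\dots,\tau^{(\ell-1)/\ell}$ on each block of size $\ell$ and with ones elsewhere. The entries in row $i$ of $E'':=\Sigma^{-1}E_j'\Sigma$ are at most $Ca_j\tau^{s_i}$ in modulus. All entries of $A'':=\Sigma^{-1}A_j'\Sigma$ are at most $Ca_j$ in modulus.

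Let $\wedge^k$ denote the $k$th compound matrix. Up to sign, each entry of $\det E''\cdot\wedge^k((E'')^{-1}A'')$ is the determinant of a matrix formed from $k$ columns of $A''$ and $n-k$ columns of $E''$. Each term of such a determinant contains entries of $E''$ from $n-k$ different rows. So the entry is at most $Ca_j^n\tau^{\nu_k}$ in modulus. We multiply over $j$ and undo the scaling, which costs a factor of at most $\tau^{-n}\leq e^{nT}$. As $\|\wedge^k\Phi\|=\sigma_1(\Phi)\cdots\sigma_k(\Phi)$, we obtain
\begin{equation}\label{eq:volup}
\vol_k(\cP')\leq C^T\tau^{T\nu_k}\prod_ja_j^n.
\end{equation}

\emph{A lower bound for $M_k$.} Put $\varepsilon:=\tau/\Gamma^2$ in the lower left corner of each block of $N$, and call the result $N_\varepsilon$. In the original coordinates this perturbation has size at most $\tau$. The eigenvalues of $N_\varepsilon$ have moduli $\varepsilon^{s_1},\dots,\varepsilon^{s_m}$, and the transition matrix has the direct summand $N_\varepsilon^{-T}$, the $T$th power of $N_\varepsilon^{-1}$. The norm of a compound matrix is at least its spectral radius. So the $k$th volume of this pencil is at least $\varepsilon^{T\nu_k}$ for $k\leq m$, and
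\begin{equation}\label{eq:Mlow}
M_k\geq C^{-T}\tau^{T\nu_k},\qquad0\leq k\leq m.
\end{equation}

\emph{Case} (b). We return to the original coordinates and write $\mathcal G=(G_j,G_j')_j$. Fix $k$, and let $\cP',F,F'$ attain $M_k$. The polynomial $f(\mathcal G):=p_k(\widehat\cP+\tau\mathcal G;F,F')$ has degree at most $n$ in each pair $(G_j,G'_j)$, because this pair enters only $n$ rows of $\mathcal L_k$. It has modulus $M_k$ at the point $(\cP'-\widehat\cP)/\tau$, whose blocks have norm at most $3$. Applying \eqref{eq:CW} to one time step after another gives
$$
\mathbb E|f(\mathcal G)|^{-1/(2n)}\leq C^TM_k^{-1/(2n)}.
$$
We also have $\mathbb E\exp(\norm{\mathcal G}_F^2/2)\leq C^T$, where $\norm{\mathcal G}_F^2=\sum_j(\norm{G_j}_F^2+\|G_j'\|_F^2)$. By Markov's inequality and a union bound, the following holds with probability at least $1-e^{-T}$, for a suitable $C$:
\begin{equation}\label{eq:event}
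\norm{\mathcal G}_F^2\leq CT,\qquad\vol_k(\widehat\cP+\tau\mathcal G)\geq C^{-T}M_k\quad(0\leq k\leq n).
\end{equation}
On this event the numbers $a_j:=1+\norm{G_j}+\|G_j'\|$ satisfy $\prod_ja_j\leq C^T$. So \eqref{eq:volup} and \eqref{eq:Mlow} give \eqref{eq:goal}.

\emph{Case} (a). By \eqref{eq:size} we have $\dist(\cP,\tP)\leq2\tau$. Hence $\vol_k(\tP)\leq M_k$ for all $k$, and \eqref{eq:volup} gives the upper bounds in \eqref{eq:goal}. The event \eqref{eq:event} has positive probability, so we can compare $\tP$ with a sample $\widehat\cP+\tau\mathcal G$ from it. The penalty of this sample in \eqref{eq:functional} is $2en\norm{\mathcal G}_F^2\leq CT$. By maximality,
$$
\prod_{k=0}^n\frac{\vol_k(\tP)}{M_k}\geq C^{-T}.
$$
Every factor is at most one, so every factor is at least $C^{-T}$. Together with \eqref{eq:Mlow}, this proves \eqref{eq:goal}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
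\section{Conclusions}

Question (Q1) has a positive answer for all bounded square pencils. For (Q2), the worst case over complex time-varying pencils has order $n/\tau$ when $\tau$ is small in terms of $n$. For large $n$ this exceeds what any single matrix requires. Question (Q3) has a positive answer for difference equations with a Weierstrass form \eqref{eq:weier}. We make no claim about the index of differential-algebraic equations in continuous time.

Theorems~\ref{thm:main}(i) and~\ref{thm:const} are existence results, and we have not shown that the maximizers can be computed efficiently. The random perturbation in Theorem~\ref{thm:index}(b) needs no optimization. We also do not know whether the separation rate in Corollary~\ref{cor:sep} can be made linear in $\tau$ while keeping a condition number of order $1/\tau$.

\end{document}
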